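# Portfolio Contracts versus Perfect Foresight: Tight Bounds for Bidding the Cloud with an Expected Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Ghosh and Aggarwal optimize a single spot bid and a fixed on-demand share for a job that must meet its deadline in expectation. We determine how much their persistent-request portfolio can be improved by an arbitrary strategy, including one that knows all future prices. We assume bounded i.i.d. prices, a job of $K$ whole slots, and zero recovery time. If the price density is decreasing, as in their model, the portfolio costs at most twice as much as perfect foresight. The factor 2 is tight for every $K$. For arbitrary distributions on a given price interval, we find the exact worst-case ratio and difference for every $K$.

For long jobs, with the distribution and the ratio of deadline to execution time fixed, there are two regimes. If the deadline exceeds the execution time and the density is continuous and positive near the bid, foresight saves $\Theta(K^{1/3})$, and we identify the constant. If the deadline lies strictly between half the execution time and the execution time, and prices are not constant, foresight saves $\Theta(K^{1/2})$, whatever the recovery time.

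**Index Terms.** Cloud pricing, spot instance, on-demand instance, prophet inequality, lower bounds.

## I. Introduction

Cloud service providers sell the same machine under several contracts, and the bill for a job depends heavily on which contracts are used. A user can follow a simple fixed plan, or can invest in price forecasting and frequent re-bidding. To choose between the two, the user needs to know the largest saving that such an investment could produce.

### A. Cloud Pricing Schemes

An on-demand instance is always available at a high fixed price. A spot instance runs in the slots where the user's bid covers the current spot price, and the user pays that price. Under a persistent request (PR), an interrupted job resumes once the price falls back.

Zhang, Ghosh and Aggarwal [1], building on Zheng et al. [2], combine the two contracts. A portion $q$ of the job runs on demand, and the remainder runs in parallel on a spot instance with bid $p$. They minimize the expected cost over $(q,p)$, subject to a bound on the expected completion time. Of the three request types that they compare, they report PR to be the cheapest.

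### B. Research Challenges and Contributions

The optimization in [1] is over two numbers, so it leaves open how much a richer strategy can save. A standard argument shows that re-bidding on past prices saves nothing when the recovery time is zero and time is counted in whole slots (Claim 1). Any improvement must then come from foresight. We therefore compare PR with a *clairvoyant*, who sees every price in advance and has the same expected deadline.

The difficulty is that the clairvoyant does more than pick the cheapest slots before a fixed date. It can finish early on some price paths and spend the saved time on others. Its cost is thus a sum of order statistics over a horizon that depends on the entire sequence.

Our contributions, for bounded i.i.d. prices and zero recovery time, are the following.

- **A tight factor of two:** For every decreasing price density, job length $K$ and feasible deadline, the clairvoyant pays at least half of what PR pays. The constant is best possible for each $K$ (Proposition 1). The main step shows that, when time is charged at a fixed rate, the clairvoyant's expected cost is convex in $K$ for every price distribution (Lemma 2).
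- **Exact bounds for arbitrary distributions:** For prices in a given interval, we find the exact worst-case difference and ratio for every $K$ (Propositions 2 and 3). If the highest price is $b$ times the lowest, the ratio is at most $1+\min\{\ln b,\sqrt{(b-1)/(2K)}\}$.
- **Two regimes for long jobs:** Fix the distribution and the ratio of deadline to execution time. When the deadline exceeds the execution time and the density is continuous and positive near the bid, foresight saves asymptotically an explicit constant times $K^{1/3}$ (Proposition 4). When PR puts a share strictly between $0$ and $1/2$ on demand and prices are not constant, foresight saves $\Theta(K^{1/2})$ (Proposition 5).

Section III-E states which of these results extend to positive recovery time.

### C. Related Literature

Besides [1], three lines of work are relevant.

**Spot instances with deadlines:** Wu et al. [3] and Bhuyan et al. [4] switch between spot and on-demand instances to meet a hard deadline. Their uncertainty concerns availability, and their worst-case analyses are adversarial. We keep the stochastic prices and expected deadline of [1].

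**Prophet inequalities with a hard deadline:** Livanos and Mehta [5], [6] study buying at one of $n$ i.i.d. prices. They obtain a factor of 2 for monotone hazard rates using time-varying thresholds, and show that a single threshold can lose a polylogarithmic factor. Under extreme-value assumptions, they also obtain a constant factor for at least $\log n$ purchases. For one purchase with prices in $[1,b]$, Li and Wu [7] show that the optimal ratio is $b^{(1-1/n)^n}$ up to a factor $1+\ln b$. In the multisecretary problem with uniform values, the additive value of foresight is logarithmic [8]. These results concern a different constraint, and the answers change markedly with an expected deadline. One threshold suffices, the dependence on $b$ is at most logarithmic, and the additive gap grows as a power of $K$.

**Prophet inequalities with observation costs:** The closest result is due to Samuel-Cahn [9]; see also Kösters [10]. For one selection among i.i.d. $[0,1]$ values, with a cost per observation, the prophet's advantage is at most $1/e$, and this is sharp. An observation cost is the Lagrange multiplier of an expected deadline. Accordingly, her constant appears as the case $K=1$ of Proposition 3(i). We are not aware of earlier sharp bounds for several selections in this setting, or of the ratio bounds even for one selection.

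Section II describes the model, and Section III states the results. Section IV evaluates them numerically, and Section V concludes. The proofs are collected in the appendices.

## II. System Model

We measure time in slots. The spot prices $\pi_1,\pi_2,\dots$ are i.i.d. with distribution function $F$ on $[\underline\pi,\bar\pi]$, where $0\le\underline\pi<\bar\pi$ and $\bar\pi$ is the on-demand price. We write $\pi_t=Q(U_t)$, where $Q$ is the quantile function and the $U_t$ are i.i.d. uniform on $[0,1]$. In [1] the density is decreasing, so that $F$ is concave on $[\underline\pi,\bar\pi]$. We impose this condition only where stated.

The job requires $K$ slots of work, where $K$ is a positive integer. One spot instance and one on-demand instance may run in parallel. The deadline is a real number $N\ge K/2$, and the load is $\rho=K/N$. In the notation of [1], $K=t_e/t_k$ and $N=t_s/t_k$. The recovery time $t_r$ is zero except in Section III-E.

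**Definition 1.** A *schedule* consists of a completion time $T$, spot work $x_t$ in each slot $t$, and on-demand work $z$, such that
$$0\le x_t\le\min\{1,(T-t+1)^+\},\qquad 0\le z\le T,\qquad \sum_t x_t+z=K.$$
Its cost is $\sum_t x_t\pi_t+z\bar\pi$.

**Definition 2.** A *strategy* chooses a schedule as a measurable function of the whole sequence $(U_t)$ and of independent randomness. It is *feasible* if $\mathbb E T\le N$. It is *online* if $T$ is integer valued and, for every $t$, the event $\{T\ge t\}$ is independent of $\pi_t$.

Every re-bidding rule that does not see future prices is online, provided its completion time is counted in whole slots. Table I lists the notation.

**Table I: Key terms and symbols**

| Symbol | Definition |
|---|---|
| $K$, $N$ | Execution time and deadline, in slots |
| $\rho$ | Load $K/N$ |
| $\underline\pi$, $\bar\pi$ | Minimum spot price and on-demand price |
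| $F$, $Q$ | Distribution and quantile functions of the spot price |
| $C$ | Expected cost of PR |
| $P$ | Infimum of the expected cost over all feasible strategies |

## III. Limits of User Bidding Strategies

We begin with online strategies. We then bound the clairvoyant cost $P$ for decreasing densities, for arbitrary distributions, and for long jobs.

### A. PR and Online Strategies

With $t_r=0$, Propositions 3 and 4 of [1] prescribe the following portfolio.

- If $N>K$, use no on-demand instance and bid $p^*=Q(\rho)$. The job runs in the first $K$ slots with $U_t\le\rho$. This rule also breaks ties if $F$ has an atom at $p^*$.
- If $N\le K$, bid $\bar\pi$, run the spot instance until time $N$, and buy the remaining $K-N$ units on demand.

In both cases $\mathbb E T=N$.

**Claim 1.** *For every $F$,*
$$C=K\underline\pi+\int_{\underline\pi}^{\bar\pi}\big(K-NF(y)\big)^+dy,\tag{1}$$
*and no feasible online strategy has expected cost below $C$.*

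*Proof.* See Appendix A.

### B. Decreasing Price Densities

We first replace the deadline by a charge $c>0$ per slot. Let $S_k(n)$ be the sum of the $k$ smallest entries of the list $\pi_1,\dots,\pi_n,\bar\pi,\bar\pi,\dots$, and define
$$V_k(c)=\min_{n\ge0}\{S_k(n)+cn\}.$$
In particular, $V_0(c)=0$.

**Lemma 1.** *On every price sequence, the cost of every schedule is at least $V_K(c)-cT$. Hence $P\ge\mathbb E V_K(c)-cN$.*

*Proof.* See Appendix A.

**Lemma 2.** *For every $F$ and $c>0$, the sequence $\mathbb E V_k(c)$ is convex in $k$. In particular, $\mathbb E V_K(c)\ge K\,\mathbb E V_1(c)$.*

*Proof.* See Appendix B.

Thus foresight is most valuable, per unit of work, for a job of one slot. This is not apparent from the definition, since a longer job also gives the clairvoyant more combinations of slots to choose from.

When $F$ is concave, $Q-\underline\pi$ is a nonnegative mixture of the functions $(u-a)^+$. The next lemma treats each such function.

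**Lemma 3.** *Let $0\le a<1$. Suppose that the spot prices are $(U_t-a)^+$ and the on-demand price is $1-a$. Then, for $0<\lambda\le1-a$,*
$$\mathbb E V_1(a\lambda+\lambda^2)\ge\lambda .$$

*Proof.* See Appendix C.

**Proposition 1.** *If $F$ is concave on $[\underline\pi,\bar\pi]$, then for every $K$ and every $N\ge K/2$,*
$$C-K\underline\pi\le2\,(P-K\underline\pi).\tag{2}$$
*Conversely, for every $K$ and $\varepsilon>0$, there are a strictly decreasing density on $[\underline\pi,\bar\pi]$ and a deadline $N>K$ such that $C-K\underline\pi>(2-\varepsilon)(P-K\underline\pi)$.*

*Proof.* See Appendix D.

Every strategy pays at least $K\underline\pi$. Proposition 1 says that no forecast can remove more than half of the rest of the bill. In particular $C\le2P$, and the supremum of $C/P$ is exactly 2 when $\underline\pi=0$. The worst case does not improve as the job gets longer.

### C. Arbitrary Price Distributions

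We now drop concavity. Let $\Gamma_j$ be a sum of $j$ independent exponential variables of mean one. For $R\ge1$, define
$$\mu_K(R)=\sum_{j=1}^K\mathbb E\Big(\frac{\Gamma_j}{j}-R\Big)^+=\sum_{j=1}^K\frac{e^{-jR}}{j}\sum_{i=0}^{j-1}(j-i)\frac{(jR)^i}{i!}.\tag{3}$$
The second form follows by conditioning on the number of points of a unit-rate Poisson process in $[0,jR]$.

**Proposition 2.** *For every $F$ on $[\underline\pi,\bar\pi]$, every $K$, every $N\ge K/2$ and every $R\ge1$,*
$$C-K\underline\pi\le R\,(P-K\underline\pi)+(\bar\pi-\underline\pi)\,\mu_K(R).\tag{4}$$
*For each $K$ and $R$, the constant $\mu_K(R)$ is the smallest one valid for all $F$ and $N$.*

*Proof.* See Appendix E.

Two choices of $R$ give the exact additive and multiplicative guarantees.

**Proposition 3.** *Fix $K$, and take suprema over all $F$ on $[\underline\pi,\bar\pi]$ and all $N\ge K/2$.*

*(i) The worst-case difference is*
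$$\sup\,(C-P)=(\bar\pi-\underline\pi)\sum_{j=1}^K\frac{j^je^{-j}}{j!}\le(\bar\pi-\underline\pi)\sqrt K.$$

*(ii) Let $\underline\pi>0$ and $b=\bar\pi/\underline\pi$. Then $\sup C/P$ equals the unique root $R_K(b)>1$ of*
$$K(R-1)=(b-1)\,\mu_K(R).\tag{5}$$
*Moreover, $R_K(b)\le1+\min\{\ln b,\sqrt{(b-1)/(2K)}\}$.*

*Proof.* See Appendix E.

For $K=1$, equation (5) reads $(R-1)e^R=b-1$, so $R_1(b)\sim\ln b$ as $b\to\infty$. For every fixed $K$, the root is unbounded in $b$, because $\mu_K$ is positive. The assumption on the density therefore cannot be dropped from Proposition 1.

### D. Long Jobs

The worst-case instances above may depend on $K$. We now fix $F$ and $\rho$, set $N=K/\rho$, and let $K\to\infty$. Let $B$ be a two-sided standard Brownian motion, and put
$$\kappa=\mathbb E\max_{s\in\mathbb R}\big(B(s)-s^2/2\big)=0.99619\ldots$$
The numerical value is from [11].

**Proposition 4.** *Let $0<\rho<1$, and suppose that $F$ has a continuous positive density $f$ in a neighborhood of $p^*=Q(\rho)$. With $\sigma^2=\operatorname{Var}\big((p^*-\pi_1)^+\big)$,*
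$$C-P=\frac{\kappa+o(1)}{\rho}\,\big(\sigma^4f(p^*)\,K\big)^{1/3}.$$

*Proof.* See Appendix F.

The exponent comes from a simple balance. Moving the horizon by $d$ slots exposes price fluctuations of order $\sqrt d$. It also moves the marginal price, at a cost of order $d^2/K$. The two effects match at $d\approx K^{2/3}$.

**Proposition 5.** *Let $1<\rho<2$, and suppose that the spot price is not constant. Then $C-P=\Theta(\sqrt K)$. A saving of this order is achieved without ever interrupting the spot instance.*

*Proof.* See Appendix G.

In this regime the marginal unit of work is bought on demand. Its price does not move with the horizon, so the quadratic cost disappears. The exponent therefore changes exactly where the portfolio of [1] starts to use the on-demand instance.

### E. Recovery Time

Suppose now that each resumption wastes time $t_r>0$. Counting only useful work turns any execution into a schedule of no greater cost. Hence $P$ remains a lower bound on the cost of every feasible strategy.

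If $N\le K$, PR is never interrupted and still costs $C$. In this range, the upper bounds of Propositions 1–3, and all of Proposition 5, therefore hold for every $t_r$.

If $N>K$, equations (22) and (23) of [1] multiply both the cost and the completion time of the bid $Q(\rho)$ by $1/(1-(t_r/t_k)(1-\rho))$. For the values $t_r=10$ s and $t_k=300$ s used there, this factor is below $1.035$. We do not determine the sharp constants when $t_r>0$.

## IV. Numerical Studies

The three EC2 instance types examined in [1] all have $\bar\pi/\underline\pi\le10$, and a slot lasts five minutes. Table II evaluates Proposition 3(ii) at $b=10$.

**Table II: Worst-case value of $C/P$ for $b=10$ and $t_r=0$**

| Job length | $K$ | $R_K(10)$ |
|---|---|---|
| 5 minutes | 1 | $\approx2.10$ |
| 10 minutes | 2 | $\approx1.93$ |
| 1 hour | 12 | $\approx1.50$ |
| 1 day | 288 | $\le1.125$ |

For the one-hour job of [1], perfect foresight saves at most about a third of the bill, for every deadline and every i.i.d. price law in this range.

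To illustrate Proposition 4, take uniform prices on $[0,1]$ and $\rho=1/2$. Then $C=K/4$ and $\sigma^2=5/192$, so the relative saving is asymptotically about $0.70\,K^{-2/3}$.

## V. Conclusions and Future Work

We have determined how far the persistent-request portfolio can be improved under i.i.d. prices, an expected deadline and zero recovery time. The worst-case factor is exactly 2 for decreasing densities, and exactly $R_K(b)$ for arbitrary distributions with price ratio $b$. For a fixed regular distribution, the saving has order $K^{1/3}$ when the load is below one, and order $K^{1/2}$ when it lies strictly between one and two.

Two questions remain. One is the exact ratio when the density is decreasing and $b$ is also prescribed. The other is whether Lemma 2 has a counterpart for several spot markets running in parallel.

## Appendix A: Proofs of Claim 1 and Lemma 1

For $y\in[\underline\pi,\bar\pi)$, let $X(y)$ be the amount of work that a schedule buys at prices above $y$. Then
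$$\text{cost}=K\underline\pi+\int_{\underline\pi}^{\bar\pi}X(y)\,dy.\tag{6}$$
For PR with $N>K$, we have $\mathbb E X(y)=K(\rho-F(y))^+/\rho$. For PR with $N\le K$, we have $\mathbb E X(y)=K-N+N(1-F(y))$. Both expressions equal $(K-NF(y))^+$, which proves (1).

For an online strategy we use Wald's argument. The expected work bought at prices at most $y$ is at most
$$\sum_t\Pr(T\ge t,\ \pi_t\le y)=F(y)\,\mathbb E T\le NF(y).$$
Thus $\mathbb E X(y)\ge(K-NF(y))^+$, and Claim 1 follows.

For Lemma 1, note first that
$$S_K(n)=\max_{\theta\in[\underline\pi,\bar\pi]}\Big\{K\theta-\sum_{t\le n}(\theta-\pi_t)^+\Big\}.\tag{7}$$
Indeed, every entry $v$ of the list satisfies $v\ge\theta-(\theta-v)^+$, so the expression in braces is at most $S_K(n)$. Equality holds when $\theta$ is the $K$th smallest entry.

Write $T=n+\phi$, with $n$ an integer and $0\le\phi<1$, and take this $\theta$. Since $\theta\le\bar\pi$,
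$$\begin{aligned}\text{cost}&\ge K\theta-\sum_tx_t(\theta-\pi_t)^+\\&\ge S_K(n)-\phi(\theta-\pi_{n+1})^+=(1-\phi)S_K(n)+\phi S_K(n+1).\end{aligned}$$
Adding $cT=(1-\phi)cn+\phi c(n+1)$ proves the lemma. ∎

## Appendix B: Proof of Lemma 2

We suppress $c$ and write $\wedge$ for the minimum. Let $D_k=V_k-V_{k-1}$. Since $0\le S_k(n)-S_{k-1}(n)\le\bar\pi$ for all $n$, we have $0\le D_k\le\bar\pi$. We must show that $\mathbb E D_k\ge\mathbb E D_{k-1}$ for $k\ge2$.

Let $V_k'$ and $D_k'$ be the same quantities for the shifted sequence $\pi_2,\pi_3,\dots$. They have the same laws as $V_k$ and $D_k$, and they are independent of $\pi_1$. Separating $n=0$ from $n\ge1$ gives, for $k\ge1$,
$$V_k=(k\bar\pi)\wedge(c+H_k),\qquad H_k=V_k'\wedge(\pi_1+V'_{k-1})=V_k'-(D_k'-\pi_1)^+.$$
For $k\ge2$, it follows that
$$H_k-H_{k-1}=(D_k'\wedge\pi_1)+(D'_{k-1}-\pi_1)^+.$$
The inequality $(u\wedge v)-(u'\wedge v')\ge(u-u')\wedge(v-v')$ gives $D_k\ge\bar\pi\wedge(H_k-H_{k-1})$. Consequently, for every $y\in[0,\bar\pi]$,
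$$D_k\wedge y\ \ge\ (D_k'\wedge y\wedge\pi_1)+\big((D'_{k-1}\wedge y)-\pi_1\big)^+.\tag{8}$$
To check (8), observe that its right side is at most $H_k-H_{k-1}$. It is also at most $(y\wedge\pi_1)+(y-\pi_1)^+=y\le\bar\pi$.

Let $G(v)=\mathbb E(v-\pi_1)^+=\int_0^vF(s)\,ds$, so that $\mathbb E(v\wedge\pi_1)=v-G(v)$. Take expectations in (8) and cancel $\mathbb E(D_k\wedge y)$. We obtain
$$\mathbb E\,G(D_k\wedge y)\ge\mathbb E\,G(D_{k-1}\wedge y).$$
With $\delta(s)=\Pr(D_k>s)-\Pr(D_{k-1}>s)$, this says that
$$\int_0^yF(s)\,\delta(s)\,ds\ge0\qquad\text{for all }y\in[0,\bar\pi].$$

For $\varepsilon>0$, the function $1/(F+\varepsilon)$ is bounded, positive and nonincreasing. It is therefore a nonnegative mixture of indicators of initial intervals, and so
$$\int_0^{\bar\pi}\frac{F(s)}{F(s)+\varepsilon}\,\delta(s)\,ds\ge0.$$
If $F(s)=0$, then almost surely all prices exceed $s$. Hence so do all the $D_j$, and $\delta(s)=0$. Letting $\varepsilon\to0$ now gives
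$$\mathbb E D_k-\mathbb E D_{k-1}=\int_0^{\bar\pi}\delta(s)\,ds\ge0.\qquad∎$$

## Appendix C: Proof of Lemma 3

The lemma is a discrete, truncated analogue of Birnbaum's bound on Mills' ratio [12]. The proof adapts the second-moment bound for new-better-than-used distributions [13].

Put $w=1-a$, $Y_t=(U_t-a)^+$ and $c=a\lambda+\lambda^2$. Note that $c\le\lambda\le w$. Here $F(y)=0$ for $y<0$, and $F(y)=a+y$ on $[0,w]$. Since $V_1=w\wedge\min_{t\ge1}(Y_t+ct)$,
$$m:=\mathbb E V_1=\int_0^wh(y)\,dy,\qquad h(y)=\prod_{t\ge1}\big(1-F(y-ct)\big).$$
Clearly $h=1$ on $[0,c)$, and $h(y+c)=(1-F(y))h(y)$. Moreover,
$$h(x+y)\le h(x)h(y)\qquad(x,y\ge0).\tag{9}$$
To see this, let $j=\lfloor x/c\rfloor$. The first $j$ factors of $h(x+y)$ have product at most $h(x)$. The remaining factors have product $h(x+y-cj)\le h(y)$.

The recursion for $h$ gives
$$\begin{aligned}am+\int_0^wy\,h(y)\,dy&=\int_0^w\big(h(y)-h(y+c)\big)\,dy=c-\int_w^{w+c}h(y)\,dy\\&=c-\int_{w-c}^w(w-y)h(y)\,dy\ \ge\ c-\frac{c^2}2.\end{aligned}\tag{10}$$

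Next, write $m=c+I$ with $I=\int_c^wh(y)\,dy$. By (9),
$$I^2\ge\iint_{x,y\ge c,\ x+y\le w}h(x+y)\,dx\,dy=\int_c^w(s-2c)^+h(s)\,ds.$$
Therefore
$$m^2=c^2+2cI+I^2\ge c^2+\int_c^ws\,h(s)\,ds=\frac{c^2}2+\int_0^ws\,h(s)\,ds.\tag{11}$$
Together, (10) and (11) give $am+m^2\ge c=a\lambda+\lambda^2$. Hence $m\ge\lambda$. ∎

## Appendix D: Proof of Proposition 1

**The bound.** Since $F$ is concave, $Q$ is convex and nondecreasing, with $Q(0+)=\underline\pi$. Thus there is a nonnegative measure $\nu$ on $[0,1)$ such that
$$Q(u)=\underline\pi+\int(u-a)^+\,\nu(da),\qquad0<u\le1.$$
The expected cost of any strategy is then
$$K\underline\pi+\int J_a\,\nu(da)+(\bar\pi-Q(1))\,\mathbb E z,\tag{12}$$
where
$$J_a=\mathbb E\Big[\sum_tx_t(U_t-a)^++z(1-a)\Big].$$

Let $C_a$ be the value of $J_a$ for PR. The schedule of PR depends only on $(U_t)$ and not on $Q$. We may therefore apply (1) to the prices of Lemma 3:
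$$C_a=\int_0^{1-a}\big(K-N(a+y)\big)^+dy=2\lambda(K-aN)-2\lambda^2N,$$
where $\lambda=\tfrac12(\min\{\rho,1\}-a)^+$.

Now take any feasible strategy. If $\lambda>0$, apply Lemmas 1–3 to its schedule, with the prices of Lemma 3 and $c=a\lambda+\lambda^2$:
$$J_a\ge\mathbb E V_K(c)-cN\ge K\lambda-(a\lambda+\lambda^2)N=C_a/2.$$
If $\lambda=0$, the same conclusion is trivial. Finally, $\sum_tx_t\le T$ implies $\mathbb E z\ge(K-N)^+$, which is the on-demand work of PR. Substituting these bounds in (12) proves (2).

**Tightness.** Fix $a\in(0,1)$ and put $w=1-a$. We first use the prices $Y_t=(U_t-a)^+$. Let $\tau_1<\tau_2<\cdots$ be the slots of price zero, and let $\tau_0=0$. The gaps are i.i.d. copies of a geometric variable $g$, with $\mathbb E g=1/a$ and $\mathbb E g^2=(2-a)/a^2$.

Start from the schedule that uses $\tau_1,\dots,\tau_K$. Replacing $\tau_K$ by a slot $t<\tau_K$ of positive price saves time
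$$s_t=\tau_K-\max\{t,\tau_{K-1}\}.$$
Given $\eta>0$, make this replacement with the first such $t$ that satisfies $Y_t\le\eta s_t$, if there is one.

Conditionally on $(\tau_j)$, the positive prices are i.i.d. uniform on $(0,w]$. Slot $t$ is chosen with probability at most $\eta s_t/w$, and this probability is asymptotic to $\eta s_t/w$ as $\eta\to0$. Put $\alpha=\mathbb E\sum_ts_t^2/w$, where the sum is over the slots $t<\tau_K$ of positive price. Splitting this sum at $\tau_{K-1}$ gives
$$w\alpha=(K-1)\frac wa\,\mathbb E g^2+\sum_{s\ge1}s^2\Pr(g>s)=K\frac wa\,\mathbb E g^2.$$
Thus $\alpha=K(2-a)/a^3$.

By dominated convergence, the expected time saved is $\Delta=(\alpha+o(1))\eta$. The expected cost is at most $\mathbb E\sum_t(\eta s_t)^2/(2w)=\alpha\eta^2/2$.

Set $N=K/a-\Delta$, which exceeds $K$ for small $\eta$. The strategy is feasible for this deadline, while (1) gives
$$C=\frac{(K-aN)^2}{2N}=(1+o(1))\frac{a^3\alpha^2\eta^2}{2K}=(2-a+o(1))\frac{\alpha\eta^2}{2}.$$
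Taking first $a$ and then $\eta$ small makes the ratio of the two costs exceed $2-\varepsilon$.

Finally, approximate $(u-a)^+$ uniformly by smooth quantile functions with the same endpoints and with $Q',Q''>0$. These have strictly decreasing densities. Keeping both strategies fixed as functions of $(U_t)$ preserves feasibility, and both costs converge. An affine change of prices to $[\underline\pi,\bar\pi]$ completes the proof. ∎

## Appendix E: Proofs of Propositions 2 and 3

We use two classical facts about a random walk $W_j$ with i.i.d. integrable steps and $W_0=0$. Kac's formula [14] states that
$$\mathbb E\max_{0\le j\le K}W_j=\sum_{j=1}^K\frac{\mathbb E W_j^+}{j}.\tag{13}$$
Kingman's bound [15] states that, if the steps have mean $-d<0$ and variance $v$, then
$$\mathbb E\sup_{j\ge0}W_j\le\frac v{2d}.\tag{14}$$
By (13), $\mu_K(R)=\mathbb E\max_{0\le j\le K}(\Gamma_j-jR)$, where the $\Gamma_j$ are partial sums of one exponential sequence.

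**Prices in $\{0,1\}$.** Suppose that a slot has price $0$ with probability $a>0$, and price $1$ otherwise. Let the on-demand price be $1$. Let $\tau_j$ be the $j$th slot of price zero, with $\tau_0=0$ and gaps $g_j=\tau_j-\tau_{j-1}$. Then
$$\begin{aligned}R\,V_K(a/R)&=\min_{0\le j\le K}\{R(K-j)+a\tau_j\}\\&=a\tau_K-\max_{0\le i\le K}\{a(\tau_K-\tau_{K-i})-iR\}.\end{aligned}\tag{15}$$
Reversing the order of the gaps, we obtain
$$R\,\mathbb E V_K(a/R)=K-m_a,\qquad m_a=\mathbb E\max_{0\le i\le K}\sum_{l\le i}(ag_l-R).\tag{16}$$

Let $\xi_l$ be $a$ times a sum of $g_l$ fresh exponential variables of mean one. The $\xi_l$ are i.i.d. exponential with mean one. They satisfy $\mathbb E[\xi_l\mid g_1,\dots,g_K]=ag_l$ and $\mathbb E(\xi_l-ag_l)^2=a$. The maximum of the partial sums is a convex Lipschitz function of the steps. Jensen's inequality and the variance identity therefore give
$$m_a\le\mu_K(R),\qquad\lim_{a\to0}m_a=\mu_K(R).\tag{17}$$

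**Proof of (4).** Fix a feasible strategy and $y\in[\underline\pi,\bar\pi)$, and let $a=F(y)$. The quantity $X(y)$ of Appendix A is the cost of the schedule under the prices $\mathbf 1\{\pi_t>y\}$, with on-demand price $1$.

If $a>0$, then Lemma 1, (16) and (17) give $R\,\mathbb E X(y)+aN\ge K-\mu_K(R)$. Hence
$$\big(K-NF(y)\big)^+\le R\,\mathbb E X(y)+\mu_K(R).$$
This also holds when $a=0$, since then $X(y)=K$ almost surely. Integrating over $y$ and using (1) and (6) proves (4).

**Tightness of (4).** Let the price be $\underline\pi$ with probability $a$, and $\bar\pi$ otherwise. Let $J$ attain the minimum in (15). Set $T=\max\{\tau_J,K\}$ and $N=\mathbb E T$. Use the first $J$ cheap slots, together with any $K-J$ other slots among the first $T$. This shows that
$$P-K\underline\pi\le(\bar\pi-\underline\pi)\,\mathbb E(K-J).$$
On the other hand, (1) and (16) give
$$\frac{C-K\underline\pi}{\bar\pi-\underline\pi}\ge K-aN\ge K-a\,\mathbb E\tau_J-aK=R\,\mathbb E(K-J)+m_a-aK.$$
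Letting $a\to0$ and using (17) completes the proof of Proposition 2.

**Proof of Proposition 3.** For (i), take $R=1$ in Proposition 2. The inner sum in (3) telescopes to $j^j/(j-1)!$. Stirling's bound gives $j^je^{-j}/j!\le1/(2\sqrt j)$, and these terms sum to at most $\sqrt K$.

For (ii), the root exists and is unique because $\mu_K$ is positive, continuous and decreasing. At that root, (4) reads $C\le RP$. The examples above satisfy $C\ge RP-o(1)$ with $P\ge K\underline\pi>0$, so the ratio is tight.

By (14), $\mu_K(R)\le1/(2(R-1))$, which gives the square-root estimate. By convexity, each term of (3) is at most $\mathbb E(\Gamma_1-R)^+=e^{-R}$. Thus the root satisfies
$$b-1\ge(R-1)e^R\ge e^{R-1}-1,$$
and so $R\le1+\ln b$. ∎

## Appendix F: Proof of Proposition 4

Approximating a random process near its optimum by Brownian motion with parabolic drift goes back to Daniels and Barbour; see the account in [11].

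Write $p=p^*$, $f=f(p)$, $c=\mathbb E(p-\pi_1)^+$ and $\beta=\rho^2/(2f)$. By (1), $C=Kp-cN$. Define
$$A(n,\theta)=K\theta-\sum_{t\le n}\big[(\theta-\pi_t)^+-c\big],\qquad M_n=\sum_{t\le n}\big[(p-\pi_t)^+-c\big].$$
By (7), $L(n):=S_K(n)+cn$ equals $\max_\theta A(n,\theta)$. Also $V_K(c)=\min_nL(n)$.

Fix $\ell>0$. Let $n_\pm=\lfloor N\pm\ell N^{2/3}\rfloor$ and $I=\{n_-,\dots,n_+\}$. For large $K$ we have $n_->K$. The prices $\theta_n=Q(K/n)$ then satisfy, uniformly for $n\in I$,
$$\theta_n-p=-(1+o(1))\frac{\rho(n-N)}{fN}.\tag{18}$$

**Step 1: Approximation on $I$.** Let $\Delta_n(y)=\sum_{t\le n}(\mathbf 1\{\pi_t\le y\}-F(y))$. Then
$$A(n,\theta)=Kp-M_n+\int_p^\theta(K-nF(y))\,dy-\int_p^\theta\Delta_n(y)\,dy.$$
At $\theta=\theta_n$, the first integral equals $(1+o(1))\beta(n-N)^2/N$.

The density is bounded below near $p$, and the price interval is bounded. Hence there is a constant $\gamma>0$ such that, for large $K$, all $n\in I$ and all $\theta\in[\underline\pi,\bar\pi]$,
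$$\int_{\theta_n}^\theta(K-nF(y))\,dy\le-\gamma N(\theta-\theta_n)^2.$$

Put $H=\max_{n\le n_+}\sup_y|\Delta_n(y)|$. The Dvoretzky–Kiefer–Wolfowitz inequality [16] states that $\Pr(\sup_y|\Delta_n(y)|>s)\le2e^{-2s^2/n}$. Since $\sup_y|\Delta_n(y)|$ is a submartingale, Doob's inequality gives $\mathbb E H^2\le4n_+$.

It follows that, for $n\in I$, both $A(n,\theta_n)$ and $L(n)$ differ from
$$\Lambda(n)=Kp-M_n+\beta(n-N)^2/N$$
by at most
$$o(N^{1/3})+H\max_{n\in I}|\theta_n-p|+\frac{H^2}{4\gamma N}.\tag{19}$$
The last two terms have expectations $O(N^{1/6})$ and $O(1)$. Thus (19) has expectation $o(N^{1/3})$.

**Step 2: The Brownian limit.** The walk $M_n$ has bounded centered steps of variance $\sigma^2$. Apply Donsker's theorem to $M_n-M_{\lfloor N\rfloor}$, scaling time by $N^{2/3}$ and space by $N^{1/3}$. Doob's inequality gives uniform integrability, and $\mathbb E M_{\lfloor N\rfloor}=0$. Hence
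$$\mathbb E\min_{n\in I}\Lambda(n)=Kp-(\zeta_\ell+o(1))N^{1/3},\qquad\zeta_\ell=\mathbb E\max_{|s|\le\ell}\big(\sigma B(s)-\beta s^2\big).\tag{20}$$

Let $\hat n$ minimize $\Lambda$ on $I$. The maximizer of the limiting process is almost surely unique, by the Cameron–Martin theorem and the same fact for Brownian motion. Its law is symmetric about zero. The bounded variables $(\hat n-N)/N^{2/3}$ converge to it in distribution, so $\mathbb E\hat n=N+o(N^{2/3})$.

**Step 3: A feasible strategy.** Using an independent coin, replace $\hat n$ by $n_-$ or $n_+$ with probability $o(1)$, chosen so that the resulting time $T$ has mean exactly $N$. Run the job in the $K$ cheapest of the first $T$ slots.

By Step 1, $\mathbb E L(n_\pm)=Kp+O(N^{1/3})$. Therefore (19) and (20) give
$$P\le\mathbb E L(T)-cN=C-(\zeta_\ell+o(1))N^{1/3}.\tag{21}$$

**Step 4: Horizons outside $I$.** For $n>n_+$, use $L(n)\ge A(n,\theta_{n_+})$. For $n<n_-$, use $L(n)\ge A(n,\theta_{n_-})$. These inequalities yield
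$$V_K(c)\ge\min_{n\in I}A(n,\theta_n)-Z_+-Z_-,$$
where
$$Z_+=\sup_{n\ge n_+}\sum_{n_+<t\le n}\big[(\theta_{n_+}-\pi_t)^+-c\big],\qquad Z_-=\max_{0\le n\le n_-}\sum_{n<t\le n_-}\big[c-(\theta_{n_-}-\pi_t)^+\big].$$

Each of $Z_\pm$ is the maximum of a random walk whose steps have variance at most $\bar\pi^2$. The derivative of $\mathbb E(\theta-\pi_1)^+$ at $\theta=p$ is $\rho$. By (18), the steps of both walks therefore have mean $-(2\beta\ell+o(1))N^{-1/3}$. Kingman's bound (14) gives
$$\mathbb E(Z_++Z_-)\le\Big(\frac{\bar\pi^2}{2\beta\ell}+o(1)\Big)N^{1/3}.$$
Combining this with Lemma 1, (19) and (20), we get
$$P\ge C-\Big(\zeta_\ell+\frac{\bar\pi^2}{2\beta\ell}+o(1)\Big)N^{1/3}.\tag{22}$$

Let $K\to\infty$ and then $\ell\to\infty$ in (21) and (22). By monotone convergence and Brownian scaling, $\zeta_\ell\to\kappa(\sigma^4/(2\beta))^{1/3}$. Substituting $2\beta=\rho^2/f$ and $N=K/\rho$ proves the proposition. ∎

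## Appendix G: Proof of Proposition 5

The upper bound follows from Proposition 3(i). For the lower bound, let $d=\min\{K-N,\ N-K/2\}$, which is $\Theta(K)$, and put
$$Z=\int_{N-d}^{N+d}\big(\bar\pi-\pi_{\lceil s\rceil}\big)\,ds.$$
Let $m$ be a median of $Z$. Randomizing ties, choose an event $\mathcal A$ of probability $1/2$ such that $Z\ge m$ on $\mathcal A$ and $Z\le m$ off $\mathcal A$. Set $T=N+d$ on $\mathcal A$, and $T=N-d$ otherwise. Then $\mathbb E T=N$.

Run the spot instance without interruption until time $T$, and buy the remaining $K-T\in[0,T]$ units on demand. The cost is
$$K\bar\pi-\int_0^T\big(\bar\pi-\pi_{\lceil s\rceil}\big)\,ds.$$
PR is the same schedule with $T=N$. The expected saving is therefore
$$\mathbb E[Z\mathbf 1_{\mathcal A}]-\tfrac12\mathbb E Z=\tfrac12\,\mathbb E|Z-m|.$$
Up to a bounded error, $Z$ is a sum of $\Theta(K)$ bounded, nonconstant i.i.d. terms. The central limit theorem gives $\mathbb E|Z-m|=\Omega(\sqrt K)$. ∎
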